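\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}

\title{Sequential causal inference in a single world,\\ uniformly in the number of connected units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an adaptive trial that follows $N$ interacting units for $T$ rounds. The units share a transition kernel, and the target is a mean outcome under a counterfactual policy. Bibaut, Petersen, Vlassis, Dimakopoulou and van der Laan (2021) proved a weak invariance principle for a targeted estimator of this quantity. Their theorem keeps $N$ fixed, restricts how influence spreads under the policy, requires mixing, ergodicity and Donsker conditions, and assumes that a second order remainder is negligible.

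We construct an estimator whose invariance principle holds as $T\to\infty$ with $N$ growing at an arbitrary rate. Every unit may influence every other, the policy may react discontinuously to the whole population, and the design need not mix or converge. We require overlap, a non-degenerate variance, and H\"older smoothness $\beta>d/2$ of the kernel in the $d$ continuous coordinates of its context. The remainder is bounded to all orders, with constants free of $N$. For fixed $N$ and a stable design, the variance is that of the canonical gradient.

The exponent $d/2$ is sharp: below it, no estimator is uniformly consistent. We also give an adaptive stopping rule whose type I error is controlled even when the variance degenerates.
\end{abstract}

\section{Introduction}

An experimenter treats and measures $N$ units in each of $T$ rounds, choosing treatments in the light of earlier data. Each measurement is drawn from one unknown kernel $q$, given a finite-dimensional summary of the past called its context. The experimenter wants to know what would happen on average if the population followed another policy for $\tau$ rounds, and wants to stop once the evidence is sufficient. This is the setting of Bibaut et al.\ \cite{BPVDL}. Two examples show where their theory needs to be extended.

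\paragraph{First motivating example.} A city of a million people is followed for a few hundred days. The policy of interest imposes restrictions when the case count crosses a threshold. Here $N$ is much larger than $T$, and the policy couples all inhabitants. Near the threshold, changing $q$ by $N^{-1/2}$ changes the target by a constant. A first order expansion around a nonparametric estimate of $q$ is then uninformative.

\paragraph{Second motivating example.} A platform keeps revising its allocation algorithm while users influence one another. The design has no limit and its mixing properties are unknown. The analyst can, however, count how often each kind of context has occurred.

\subsection{Existing work}

\paragraph{Causal inference in networks over time.} The main result of \cite{BPVDL}, Theorem 8, is a weak invariance principle for a targeted maximum likelihood estimator (TMLE) as $T\to\infty$ with $N$ fixed. Limit theorems with $N\to\infty$ include \cite{vdL,OSDL} and, recently, \cite{LiLiu}. They use a fixed number of rounds and limited dependence neighborhoods. The analysis of \cite{MCLP} concerns one-step-ahead targets conditional on the observed past, and \cite{Shi} relies on a mean-field approximation.

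\paragraph{Inference after adaptive experiments.} Non-convergent designs can be handled by predictable variance stabilization \cite{Hadad,BKL,Leiner}. Efficiency under stable bandit designs is established in \cite{Shen}, and time-uniform asymptotic inference in \cite{BKL,WS,GeLiu}. These methods start from a first order approximation of the estimator. In our problem the difficulty is to obtain one when $N\gg T$.

\paragraph{Replay and higher order debiasing.} Building artificial trajectories from logged transitions, each used at most once, is an idea of \cite{Font,Mandel}. Consistency of a related nearest neighbor method is proved in \cite{GOR}. Averaging over the order of the data produces a $U$-statistic of growing order. That such statistics are nearly linear for independent data follows from Hoeffding's decomposition \cite{Hoef}; see \cite{WA,RS}. Our bias correction borrows from bias-corrected matching \cite{AI} and from the predictable weights of \cite{Desh}. Higher order debiasing of smooth functionals from independent data is developed in \cite{Robins,KZ,CK}. The exponent $d/2$ is familiar, for $d=1$, from asymptotic equivalence \cite{BL}.

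\subsection{Contributions and comparison with past work}

Our main result, theorem \ref{thm:wip}, improves Theorem 8 of \cite{BPVDL} in four ways.
\begin{enumerate}
\item The number of units may grow arbitrarily fast with $T$.
\item We work in the largest model of \cite{BPVDL}. We drop their Assumption 5, which their examples satisfy by splitting the counterfactual population into independent clusters, and their Assumption 9 on counterfactual dependence.
\item Their ergodicity and mixing conditions (Assumptions 11--15) are replaced by an observable lower bound on context counts.
\item No nuisance estimate is needed, so their Assumptions 16--17 disappear. The remainder, which they assume negligible, is bounded in theorem \ref{thm:exp}.
\end{enumerate}
For fixed $N$ and a stable design we recover their asymptotic variance (corollary \ref{cor:fixed}). Theorem \ref{thm:lower} shows that our smoothness exponent cannot be lowered and that our overlap condition cannot be reduced to a bound on marginal density ratios. To our knowledge, no earlier work gives even a fixed-time central limit theorem in this generality for continuous contexts. The main tool is a second moment inequality for multi-affine functions of martingales (lemma \ref{lem:mart}), applied once to the counterfactual world and once to the trial.

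The two sets of hypotheses are not nested, and our estimator is not a TMLE. We assume H\"older smoothness in the context, which does not cover the bounded variation class of \cite{BPVDL} in high dimension, and the design must visit the whole context space. On the other hand, we need no smoothness in the measurement, whereas estimating a H\"older density $q$ at rate $o((NT)^{-1/4})$ takes joint smoothness above $(d+d')/2$ when the measurement has $d'$ continuous coordinates. Our estimator is tuned to the planned horizon $T$. It is explicit, but we make no claim that it can be computed efficiently.

\subsection{Paper organization}

Section \ref{sec:form} sets up the problem and section \ref{sec:struct} describes the gradient. Section \ref{sec:est} constructs the estimator and states the invariance principle. Section \ref{sec:lower} gives the lower bounds and section \ref{sec:stop} the stopping rules. Proofs are in the appendix.

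\section{Problem formulation}\label{sec:form}

\subsection{Observed data}

In each round, $N$ treatments are assigned and then $N$ measurements are recorded. All variables take values in standard Borel spaces. List the measurements in order as $L_1,\dots,L_n$, with $n:=NT$, and let $L_k^-$ be everything that precedes $L_k$. The context $C_k=(Z_k,X_k)$ is a known function of $L_k^-$ with values in $\mathcal C:=\mathcal Z\times[0,1]^d$, where $\mathcal Z$ is finite and $d\ge1$. As in Assumptions 3--4 of \cite{BPVDL},
\[
L_k\mid L_k^-\ \sim\ q(\cdot\mid C_k).
\]
The context maps, which encode the network, are unrestricted. The design may depend on the entire past.

\subsection{Target parameter}

Let $P_*$ be the law of a trajectory of $\tau$ rounds generated from a known initial law, known context maps, a known policy $g^*$, and the kernel $q$. For a known measurable function $F$ of that trajectory with values in $[0,1]$, set
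\[
\Psi:=E_*F,\qquad v:=\Var_*F .
\]
When $F$ is the average outcome in round $\tau$, this is the G-computation parameter of \cite{BPVDL}, where its causal interpretation is given. To contrast two policies, concatenate two independent trajectories and take $F=(1+F_1-F_2)/2$.

\subsection{Statistical model}

Let $r:=\lceil\beta\rceil-1$. A function has $C^\beta$ norm at most $\Lambda$ if its derivatives of order at most $r$ are bounded by $\Lambda$ and those of order $r$ are $(\beta-r)$-H\"older with constant $\Lambda$.

\begin{assumption}[Smoothness in the context]\label{a:smooth}
There are probability measures $\mu_z$, not necessarily known, such that $q(dl\mid z,x)=p(l\mid z,x)\mu_z(dl)$, where $p\ge1/\Lambda$ and $x\mapsto p(l\mid z,x)$ has $C^\beta$ norm at most $\Lambda$ for all $l,z$.
\end{assumption}

Except in section \ref{sec:lower}, we take $\beta>d/2$. We can then fix $\vartheta,\kappa>0$ with $\vartheta<1/d$ and $\beta(\vartheta-\kappa)\ge\frac12+\kappa$. Put
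\[
\Delta:=1/\lceil n^\vartheta\rceil,\qquad H:=\lceil n^\kappa\rceil\Delta,\qquad S:=\lceil1/(2\kappa)\rceil .
\]
We also fix an integer $R\ge1$. Constants hidden in $\lesssim$ depend only on $(d,\beta,\Lambda,\vartheta,\kappa,R)$. Thus
\begin{equation}\label{eq:eta}
\Delta/H\le n^{-\kappa},\qquad \eta:=H^\beta+(\Delta/H)^{S+1}\lesssim n^{-1/2-\kappa}.
\end{equation}
Limits are taken as $T\to\infty$ with these six constants fixed. Everything else, including $N$, $\tau$, $q$, $F$, the network, the policy and the design, may change with $T$.

\subsection{Conditions on the design}

Divide the trial into $J$ \emph{blocks} of $K$ rounds, so that $T=JK$ after discarding fewer than $J$ rounds. Divide $\mathcal C$ into \emph{cells} $b$, each the product of a point $z$ and a cube of side $\Delta$, with center $c_b=(z,x_b)$. Let $I:=\{0,\dots,r\}^d$. The \emph{stencil} of $b$ consists of the cells centered at $(z,x_{b,\gamma})$, where
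\[
x_{b,\gamma}:=x_b+H(\pm\gamma_1,\dots,\pm\gamma_d),\qquad\gamma\in I .
\]
The signs depend only on $b$ and point toward the middle of $[0,1]^d$, so these cells exist for large $n$.

The analyst chooses \emph{quotas} $\nu_b$, positive multiples of $R$, such that
\begin{equation}\label{eq:quota}
\sum_b\nu_b\le NK,\qquad \sum_{b:\ b'\text{ in the stencil of }b}\nu_b/R\le\nu_{b'}\quad\text{for every }b'.
\end{equation}
The second condition holds if the quotas of cells with the same $z$ are within a factor $R/(2r+1)^d$ of one another.

\begin{assumption}[The quotas are met]\label{a:quota}
Let $\Omega$ be the event that every block contains at least $\nu_b$ contexts in every cell $b$. Then $P(\Omega)\to1$.
\end{assumption}

For instance, suppose that $J=O(\log T)$ and that $P(C_k\in b\mid C_1,\dots,C_{k-1})\ge2c\Delta^d$ for a constant $c>0$. Since $NK\Delta^d$ grows like a power of $n$, Chernoff's bound gives assumption \ref{a:quota} for any quotas $\nu_b\le cNK\Delta^d$.

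\begin{assumption}[Overlap]\label{a:overlap}
Let $U_b$ be the number of contexts of the counterfactual trajectory that lie in $b$. The numbers $B\le K$, $\rho$ and $\pi$ satisfy
\[
E_*U_b\le B\nu_b/K\ \text{ for all }b,\qquad P_*(U_b>\rho\nu_b\text{ for some }b)\le\pi .
\]
\end{assumption}

The first inequality is a cellwise form of the marginal density ratio bound of \cite[Assumption 10]{BPVDL}. We will need $\rho\to0$ in the second: one counterfactual world should use a small share of the data in each cell. This is automatic, with $\pi=0$, if $\tau N=o(\min_b\nu_b)$.

\section{Structural properties of the target parameter}\label{sec:struct}

For a node $k\le\tau N$ of the counterfactual trajectory, let $Q_k(L_k^-,l):=E_*[F\mid L_k^-,L_k=l]$, defined for every $l$ by integrating the later factors of $P_*$. Set
\[
G_b(l):=\sum_{k\le\tau N}E_*\big[\Ind(C_k\in b)\,Q_k(L_k^-,l)\big].
\]
The influence function of our estimator is given, for $c\in b$, by
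\[
D(c,l):=\frac{NK}{\nu_b}\Big(G_b(l)-\int G_b\,dq(\cdot\mid c)\Big),
\]
and its variance parameter is
\[
\sigma^2:=NK\sum_b\frac{\Var_{q(\cdot\mid c_b)}G_b}{\nu_b}.
\]

\begin{lemma}[Size of the gradient]\label{lem:grad}
Under assumptions \ref{a:smooth} and \ref{a:overlap}, $\|D\|_\infty\le BN$ and $\sigma^2\le\Lambda^2BNv$. Moreover, suppose that $|g_b|\le1$ and $\int g_b\,d\mu_z=0$, and let $\dot\Psi(g)$ be the derivative of $\Psi$ at $\epsilon=0$ when $p$ is replaced by $p+\epsilon g_b$ on each cell $b$. Then $\dot\Psi(g)^2\le\Lambda\sigma^2$.
\end{lemma}

The standard error $\sigma/\sqrt n$ is therefore at most $\Lambda\sqrt{Bv/T}$. For bounded $B$, this is $O((NT)^{-1/2})$ when $v=O(1/N)$, and it is always $O(T^{-1/2})$.

Suppose now that $C_k$ has density $h_k^*$ under $P_*$, and let $h$ be a positive probability density on $\mathcal C$. The canonical gradient of \cite{BPVDL} for a design with limiting context density $h$ is
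\[
\bar D_h(c,l):=\sum_{k\le\tau N}\frac{h_k^*(c)}{h(c)}\big\{E_*[F\mid C_k=c,L_k=l]-E_*[F\mid C_k=c]\big\}.
\]
The variance in their Theorem 8 is $\sigma_h^2:=\iint\bar D_h(c,l)^2q(dl\mid c)h(c)\,dc$. Write $h(b):=\int_bh$.

\begin{proposition}[Comparison with the canonical gradient]\label{prop:eff}
Suppose that assumption \ref{a:smooth} holds and that $\nu_b=(1+o(1))NKh(b)$ uniformly in $b$. Then $\sigma^2\le(1+o(1))\sigma_h^2$. If in addition $q$, $P_*$, $F$ and $h$ do not change with $T$ and $\sigma_h<\infty$, then $\sigma\to\sigma_h$.
\end{proposition}

\section{Construction and analysis of the estimator}\label{sec:est}

\subsection{The estimator}

In each block, \emph{retain} the first $\nu_b$ observations whose context lies in $b$. For $j\le J-S$ we build an estimate $\widehat\Psi^{(j)}$ from blocks $j,\dots,j+S$. It is set to zero if one of these blocks misses a quota.

\paragraph{Cards.} Split the retained observations of cell $b$ in block $j$ into $\nu_b/R$ consecutive groups of size $R$. Call each group a \emph{card}, and call the cards of $b$ its \emph{deck}. For each $s\le S$ and $\gamma\in I$, give each card one further retained observation, taken from block $j+s$ and from the stencil cell indexed by $\gamma$. This allocation is fixed in advance in terms of order of arrival within cells. By \eqref{eq:quota}, it can be chosen so that no observation goes to two cards.

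Consider a card $a$ of $b$. Write $(X_{0,i},L_{0,i})_{i\le R}$ for its own observations and $(X_{s,\gamma},L_{s,\gamma})$ for the further ones. Let $\lambda=(\lambda_\gamma)_{\gamma\in I}$ be the tensor product Lagrange polynomials of the points $x_{b,\gamma}$. Define $\mathbb R^I$-valued polynomials by
\begin{equation}\label{eq:w}
w_1(x):=\lambda(x)-\frac1R\sum_{i\le R}\lambda(X_{0,i}),\qquad
w_{s+1}(x):=w_s(x)-\sum_{\gamma}w_{s,\gamma}(x)\lambda(X_{s,\gamma}).
\end{equation}
The card carries the signed kernel
\begin{equation}\label{eq:card}
\widehat q_a(\cdot\mid z,x):=\frac1R\sum_{i\le R}\delta_{L_{0,i}}+\sum_{s\le S}\sum_\gamma w_{s,\gamma}(x)\,\delta_{L_{s,\gamma}},\qquad(z,x)\in b .
\end{equation}
The second sum corrects for the mismatch between $x$ and the contexts of the card. The weight $w_s$ is known before block $j+s$ starts, which is why the correction works under any design.

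\paragraph{Replay.} Given one kernel $\bx_a$ for each position $a$ in each deck, evaluate the G-computation integral of $F$ as follows. At the $i$th visit of the trajectory to cell $b$, integrate against the kernel in position $i$ of that deck in place of $q$. If $i>\rho\nu_b$, stop and assign the value zero. Call the result $\Phi(\bx)$. It is defined whenever $R\rho\le1$. Let $\bar\Phi$ be the average of $\Phi$ over all permutations within decks, and set
\[
\widehat\Psi^{(j)}:=\bar\Phi\big((\widehat q_a)_a\big).
\]
After $t$ rounds, $j(t):=\lfloor t/K\rfloor-S$ such estimates are available. Our estimator $\widehat\Psi_t$ is their mean.

\subsection{Expansion}

Let $\xi_j:=(NK)^{-1}\sum D(C_k,L_k)$, where the sum runs over the retained observations of block $j$.

\begin{theorem}[Finite sample expansion]\label{thm:exp}
There are $n_0$ and $\rho_0>0$, depending only on the six fixed constants, with the following property. Suppose that assumptions \ref{a:smooth} and \ref{a:overlap} hold, $n\ge n_0$ and $\rho\le\rho_0$. Then, for every network, policy and design, and every $j\le J-S$,
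\[
E\Big[\big(\widehat\Psi^{(j)}-\Psi-\xi_j\big)^2\Ind_\Omega\Big]\lesssim\frac{Bv}{K}\big(\rho+n^{-2\kappa}\big)+\pi .
\]
\end{theorem}

\subsection{Weak invariance principle}

\begin{assumption}[Non-degeneracy]\label{a:nondeg}
We have $\sigma>0$, $J\to\infty$, $\rho\to0$, and
\[
\frac{BNv}{\sigma^2}\,J\big(\rho+n^{-2\kappa}\big)\to0,\qquad\frac{n\pi}{\sigma^2}\to0,\qquad\frac{\|D\|_\infty}{\sigma\sqrt n}\to0 .
\]
\end{assumption}

The first limit asks that $\sigma^2$ be not too far below the upper bound of lemma \ref{lem:grad}. The last is a Lindeberg condition.

\begin{theorem}[Weak invariance principle, uniformly in $N$]\label{thm:wip}
Suppose that assumptions \ref{a:smooth}--\ref{a:nondeg} hold with $\beta>d/2$. Then, for any sequence $N=N(T)$,
\[
\Big\{u\sqrt{NT}\,\sigma^{-1}\big(\widehat\Psi_{\lfloor uT\rfloor}-\Psi\big):u\in[0,1]\Big\}
\]
converges weakly in $\mathbb D([0,1])$ to a standard Wiener process $W$. The process is taken to be zero until the first block estimate is available.
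\end{theorem}

\subsection{Networks covered by the theorem}

In both corollaries, $J\to\infty$ and $J=O(\log T)$.

\begin{corollary}[A fixed network]\label{cor:fixed}
Fix $N,\tau,q,P_*,F$ and a density $h$ bounded away from zero, with $\max_k\|h_k^*/h\|_\infty<\infty$ and $\sigma_h>0$. Suppose that assumptions \ref{a:smooth} and \ref{a:quota} hold with $\nu_b=(1+o(1))NKh(b)$ uniformly in $b$. Then, for $\rho=\tau N/\min_b\nu_b$, the conclusion of theorem \ref{thm:wip} holds with $\sigma_h$ in place of $\sigma$.
\end{corollary}

\begin{remark}
The density $h$ need not be known, because our results apply conditionally on a pilot block. Suppose that $h$ is also bounded above, that $R$ is large enough for \eqref{eq:quota}, and that with probability tending to one all block counts are within a factor $1\pm\epsilon_T$ of $NKh(b)$, for a known $\epsilon_T\to0$. Then $1-2\epsilon_T$ times the pilot counts, rounded down to multiples of $R$, are suitable quotas.
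\end{remark}

\begin{corollary}[Growing networks]\label{cor:grow}
Fix $\tau$ and $c>0$, and let $N$ be arbitrary. Suppose that assumptions \ref{a:smooth} and \ref{a:quota} hold with $\nu_b\ge cNK\Delta^d$, and that under $P_*$ each $X_k$ has conditional density at most $1/c$ given $X_1,\dots,X_{k-1}$. Then assumption \ref{a:overlap} holds with $B=O(1)$, $\pi=n^{1-\log n}$ and $\rho=O(T^{-c'})$ for some $c'>0$. The conclusion of theorem \ref{thm:wip} holds if
\[
Nv/\sigma^2\le T^{o(1)},\qquad\sigma\ge n^{-O(1)},\qquad\|D\|_\infty=o(\sigma\sqrt n).
\]
\end{corollary}

The density condition holds when $X_k$ is a component of the unit's previous measurement with uniformly bounded density under the $\mu_z$, and the initial values are independent with bounded densities. The discrete context and the policy may then be any functions of the history of all $N$ units.

The three displayed conditions cover the regime of a concentrated outcome, in which $v=O(1/N)$, $\|D\|_\infty=O(1)$ and $\liminf\sigma>0$. By lemma \ref{lem:grad} they also hold in the critical regime $\liminf\sigma^2/N>0$, of which the next section gives an example.

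\section{The smoothness threshold and the limits of first order methods}\label{sec:lower}

We use a stripped-down form of the first motivating example. Let $\tau=1$ and $L\in\{0,1\}$, and let the context be the assigned dose $x\in[0,1]^d$. Write $f(x):=q(1\mid x)$. The trial assigns independent uniform doses. Let $M$ be an integer such that $M^d$ divides $N$. The policy draws $X_0$ uniformly from $[0,1]^d$ and divides the units equally among the doses $(i+X_0)/M$, $i\in\{0,\dots,M-1\}^d$. The outcome is
\[
F=\Ind\big(L_1+\dots+L_N>N/2+\sqrt N\big).
\]

\begin{theorem}[Impossibility]\label{thm:lower}
Let $T\to\infty$, and suppose that either
\begin{enumerate}
\item[(a)] $\beta<d/2$, $M^d=N$ and $N^{d/(2\beta)-1}/T^2\to\infty$; or
\item[(b)] $\beta>0$ is arbitrary, $M=1$ and $N^{d/(2\beta)}/T^2\to\infty$.
\end{enumerate}
Then there is $c>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\widetilde\Psi}\ \sup_q\ P_q\big(|\widetilde\Psi-\Psi|>c\big)\ge\tfrac12 ,
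\]
where the infimum is over all estimators and the supremum is over kernels that satisfy assumption \ref{a:smooth} with $\Lambda=2$ and have $|f-\frac12|\le N^{-1/2}$.

For these kernels and any $0<\kappa<\vartheta<1/d$, the quotas can be chosen so that assumption \ref{a:quota} holds, $B=O(1)$ and $\sigma^2\asymp N$. When $M^d=N$, all of assumptions \ref{a:quota}--\ref{a:nondeg} can be met.
\end{theorem}

Part (a) shows that $d/2$ is the right exponent in theorem \ref{thm:wip}. We do not settle the case $\beta=d/2$. Part (b) shows that the second half of assumption \ref{a:overlap} cannot be dropped, however smooth $q$ is.

\begin{remark}[Failure of a first order correction]
Take $M^d=N\ge T$ and $f\equiv\frac12$, so that theorem \ref{thm:wip} applies. Consider the initial estimate $\widehat f\equiv\frac12+N^{-1/2}\log N$. If $T=N^{o(1)}$, its uniform error is $n^{-1/2+o(1)}$. By Hoeffding's inequality, its plug-in value is at least $1-\epsilon$, where $\epsilon:=\exp\{-2(\log N-1)^2\}$. Since $\sum_kh_k^*/h=N$, the canonical gradient at $\widehat f$ is bounded by $3N\epsilon=o(n^{-1/2})$ for large $N$. Hence $\widehat f$ already solves the TMLE equation to the tolerance required in \cite{BPVDL}. This TMLE and the one-step estimator both tend to $1$, whereas $\Psi$ tends to $\mathcal N(-2)$, with $\mathcal N$ the standard normal distribution function. So no condition of the form $\|\widehat q-q\|_\infty=O(n^{-c})$ with $c<1/2$ extends their theorem to arbitrary $N$.
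\end{remark}

\section{Adaptive stopping rules}\label{sec:stop}

We test $H_0:\Psi=\Psi_0$. Fix a burn-in fraction $u_0\in(0,1)$ and a continuous boundary $a_\alpha>0$ with $P(\sup_{u_0\le u\le1}|W(u)|/a_\alpha(u)\ge1)\le\alpha$. Let
\[
\widehat\sigma_t^2:=\frac{NK}{j(t)}\sum_{j\le j(t)}\big(\widehat\Psi^{(j)}-\widehat\Psi_t\big)^2 .
\]
Given $\epsilon_T\ge0$, reject at the first $t\in[u_0T,T]$ for which
\[
(t/T)\sqrt n\,|\widehat\Psi_t-\Psi_0|>\max\big(\widehat\sigma_t,\epsilon_T\sqrt N\big)\,a_\alpha(t/T).
\]

\begin{theorem}[Type I error]\label{thm:stop}
Suppose that assumptions \ref{a:smooth}--\ref{a:overlap} hold. Under $H_0$, the probability of rejection is at most $\alpha+o(1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption \ref{a:nondeg} holds and $\epsilon_T\ge0$ is arbitrary. In this case $\max_{u_0T\le t\le T}|\widehat\sigma_t/\sigma-1|\to0$ in probability.
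\item[(b)] $J\to\infty$, $\rho\to0$, $\epsilon_T>0$ and $BJ(\rho+n^{-2\kappa})+T\pi+B^2/T=o(\epsilon_T^2)$.
\end{enumerate}
\end{theorem}

Unlike Theorem 10 of \cite{BPVDL}, this rule does not use the true variance. Part (b) assumes nothing about $\sigma$. Under the design and density conditions of corollary \ref{cor:grow}, it applies to every network and every $N$, with $\epsilon_T$ a small negative power of $T$. The floor then widens the confidence band by $o(T^{-1/2})$.

\appendix

\section{Proofs of the structural results}

A variance is the minimum over $m$ of $\int(G-m)^2$. Assumption \ref{a:smooth} therefore gives, for every function $G$ and every $c\in b$,
\begin{equation}\label{eq:var}
\Lambda^{-1}\Var_{\mu_z}G\le\Var_{q(\cdot\mid c)}G\le\Lambda\Var_{\mu_z}G,\qquad
\Var_{q(\cdot\mid c)}G=\big(1+O(\Delta^{\beta\wedge1})\big)\Var_{q(\cdot\mid c_b)}G .
\end{equation}

\begin{proof}[Proof of lemma \ref{lem:grad}]
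Since $0\le G_b\le E_*U_b\le B\nu_b/K$, we have $\|D\|_\infty\le BN$.

Let the $g_b$ be bounded and $\mu_z$-centered, let $b(k)$ be the cell of $C_k$, and put $\Sigma_g:=\sum_kg_{b(k)}(L_k)/p(L_k\mid C_k)$. Differentiating the product formula for $P_*$ and then conditioning on $(L_k^-,L_k)$ gives
\[
\dot\Psi(g)=E_*[F\Sigma_g]=\sum_b\int G_bg_b\,d\mu_z .
\]
The terms of $\Sigma_g$ are martingale differences. Hence $E_*\Sigma_g=0$ and $E_*\Sigma_g^2\le\Lambda(B/K)\sum_b\nu_b\int g_b^2d\mu_z$. Take $g_b=(G_b-\int G_bd\mu_z)/\nu_b$ and use $(E_*F\Sigma_g)^2\le vE_*\Sigma_g^2$. This gives
\begin{equation}\label{eq:first}
\sum_b\frac{\Var_{\mu_z}G_b}{\nu_b}\le\frac{\Lambda Bv}{K},
\end{equation}
and \eqref{eq:var} yields $\sigma^2\le\Lambda^2BNv$. Finally, if $|g_b|\le1$, then Cauchy--Schwarz and \eqref{eq:quota} give $\dot\Psi(g)^2\le(\sum_b\Var_{\mu_z}G_b/\nu_b)\sum_b\nu_b\le\Lambda\sigma^2$.
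\end{proof}

\begin{proof}[Proof of proposition \ref{prop:eff}]
Let $\Pi$ average a function of $(c,l)$ over the cell of $c$ with weight $h$. As $L_k$ is independent of $L_k^-$ given $C_k$, we have $E_*[F\mid C_k=c,L_k=l]=E_*[Q_k(L_k^-,l)\mid C_k=c]$. Therefore $G_b$ and $h(b)\,\Pi\bar D_h(c_b,\cdot)$ differ by a constant, $\mu_z$-almost everywhere. By \eqref{eq:var},
\[
\sigma^2=(1+o(1))\sum_bh(b)\Var_{q(\cdot\mid c_b)}\Pi\bar D_h(c_b,\cdot)=(1+o(1))\int\Var_{q(\cdot\mid c)}\Pi\bar D_h(c,\cdot)\,h(c)\,dc .
\]
Convexity of the variance in the middle expression, followed by \eqref{eq:var}, proves the inequality.

For the limit, note that $\Pi$ is a contraction of $L^2(h(c)dc\,\mu_z(dl))$. As $\Delta\to0$, it converges to the identity on products of a continuous function of $c$ and a bounded function of $l$. These span a dense subspace, so $\Pi\bar D_h\to\bar D_h$. Since $p$ is bounded above and below, the last integral tends to $\sigma_h^2$.
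\end{proof}

\section{Results on multi-affine functions of martingales}

\subsection{A second moment inequality}

Let $\Xi$ be a real function on a finite product of vector spaces $\mathbb V_a$ that is affine in each coordinate. For a set $A$ of coordinates, $\partial_A\Xi(\bx)$ denotes its mixed derivative. This is a multilinear form that does not depend on $(\bx_a)_{a\in A}$, and $\partial_\emptyset\Xi=\Xi$. Suppose that each $\mathbb V_a$ comes with a countable family of \emph{directions} $(\bu_{a,\iota})_\iota$. For $t_a\ge0$, define
\[
\|\partial_A\Xi(\bx)\|^2:=\sum_{(\iota_a)_{a\in A}}\big(\partial_A\Xi(\bx)[(\bu_{a,\iota_a})_{a\in A}]\big)^2,\qquad
V(\bx,t):=\sum_A\Big(\prod_{a\in A}t_a\Big)\|\partial_A\Xi(\bx)\|^2 .
\]
A scalar second argument of $V$ stands for a constant vector.

\begin{lemma}\label{lem:mart}
Let $\bx(0),\dots,\bx(k_{\max})$ be adapted to a filtration $(\mathcal G_k)$, with $\bx(0)$ deterministic. Suppose that step $k$ adds $\zeta_k$ to coordinate $a_k$, and that $a_k$ and a \emph{cost} $\theta_k\ge0$ are $\mathcal G_{k-1}$-measurable. Suppose that
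\begin{equation}\label{eq:cost}
E[\Theta(\zeta_k)\mid\mathcal G_{k-1}]=0,\qquad E[\Theta(\zeta_k)^2\mid\mathcal G_{k-1}]\le\theta_k\sum_\iota\Theta(\bu_{a_k,\iota})^2
\end{equation}
for every functional of the form $\Theta=\partial_{A\cup\{a_k\}}\Xi(\bx(k-1))[(\bu_{a,\iota_a})_{a\in A},\,\cdot\,]$ with $a_k\notin A$. Let $\theta$ be a constant such that $t_a(k):=\theta-\sum_{i\le k}\theta_i\Ind(a_i=a)$ is always nonnegative. Then
\[
E\,V\big(\bx(k_{\max}),t(k_{\max})\big)\le V(\bx(0),\theta).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal G_{k-1}$, let $a=a_k$, and write
\[
V(\bx,t)=\sum_{A\not\ni a}\Big(\prod_{a'\in A}t_{a'}\Big)\Big\{\|\partial_A\Xi(\bx)\|^2+t_a\|\partial_{A\cup\{a\}}\Xi(\bx)\|^2\Big\}.
\]
Step $k$ leaves the second norm unchanged. It adds a term $\Theta(\zeta_k)$ to each entry of $\partial_A\Xi$. By \eqref{eq:cost}, the conditional mean of the first squared norm rises by at most $\theta_k\|\partial_{A\cup\{a\}}\Xi\|^2$. This is offset by the fall of $t_a$ by $\theta_k$. So $V(\bx(k),t(k))$ is a nonnegative supermartingale.
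\end{proof}

\subsection{Derivatives of the replay functional}

For a position or card $a$ in the deck of $b$, let $\mathbb V_a$ be the space of bounded signed kernels on $b$, normed by the supremum over $c\in b$ of total variation. A trajectory uses each position at most once. Hence $\Phi$ and $\bar\Phi$ are multi-affine, and their derivatives are continuous multilinear forms. We write $q$ for the point all of whose coordinates are restrictions of the true kernel. Let
\[
\widetilde F:=F\,\Ind(U_b\le\rho\nu_b\text{ for all }b),\qquad\widetilde v:=\Var_*\widetilde F .
\]
Then
\begin{equation}\label{eq:trunc}
\bar\Phi(q)=E_*\widetilde F,\qquad|\bar\Phi(q)-\Psi|^2\le E_*(F-\widetilde F)^2\le\pi,\qquad\widetilde v\le2v+2\pi .
\end{equation}

We now choose the directions for cell $b$. Let $\varphi_\gamma(x):=((x-x_b)/\Delta)^\gamma$ for $\gamma\in I$. Let $(\chi_i)$ be an orthonormal basis of the centered functions in $L^2(\mu_z)$, with each $\chi_i$ bounded. Let
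\[
o(l,x):=p(l\mid z,x)-\sum_\gamma\lambda_\gamma(x)p(l\mid z,x_{b,\gamma})
\]
be the interpolation error. Since $\sum_\gamma\lambda_\gamma=1$, the function $o(\cdot,x)$ is $\mu_z$-centered. On the smallest box containing the stencil, $\lambda$ is bounded by a constant and has Lipschitz constant $\lesssim1/H$. Interpolation reproduces the Taylor polynomial of degree $r$, so $|o|\lesssim H^\beta$ on that box. The directions are
\[
\bu_{(\gamma,i)}(dl\mid x):=\varphi_\gamma(x)\chi_i(l)\mu_z(dl),\qquad\bu_0(dl\mid x):=H^{-\beta}o(l,x)\mu_z(dl).
\]
Each has mass zero and a bounded density with respect to $q$. As $p\ge1/\Lambda$, there is a constant $\Gamma\lesssim1$ such that, for all $c\in b$ and all finitely supported $y$,
\begin{equation}\label{eq:frame}
\int\Big(\sum_\iota y_\iota\frac{d\bu_\iota}{dq}(l\mid c)\Big)^2q(dl\mid c)\le\Gamma\sum_\iota y_\iota^2 .
\end{equation}

\begin{lemma}\label{lem:deriv}
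Under assumptions \ref{a:smooth} and \ref{a:overlap}, for every $m\ge1$,
\[
\sum_{|A|=m}\|\partial_A\bar\Phi(q)\|^2\le m(\Gamma R)^m\rho^{m-1}\,\frac{B\widetilde v}{K}.
\]
\end{lemma}

\begin{proof}
\emph{Before shuffling.} Call position $a=(b,i)$ \emph{eligible} if $i\le\rho\nu_b$. Under $P_*$, call it \emph{used} if it is eligible and $U_b\ge i$. Put $\omega(A):=\sum_{a\in A}P_*(a\text{ is used})$ if every $a\in A$ is eligible, and $\omega(A):=0$ otherwise. If $a$ is used, let $Y_{a,\iota}$ be $d\bu_\iota/dq$ evaluated at the $i$th visit to $b$. Otherwise let $Y_{a,\iota}=0$. Replacing $q$ by $q+\epsilon_a\bu_{\iota_a}$ in position $a$ multiplies the density of the trajectory by $1+\epsilon_aY_{a,\iota_a}$. Thus
\begin{equation}\label{eq:score}
\partial_A\Phi(q)[(\bu_{\iota_a})_{a\in A}]=E_*\Big[\widetilde F\prod_{a\in A}Y_{a,\iota_a}\Big].
\end{equation}
This vanishes if $\omega(A)=0$.

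For finitely supported arrays $y_A$, indexed by the sets with $|A|=m$ and $\omega(A)>0$, let $\Xi(Y):=\sum_A\langle y_A,\bigotimes_{a\in A}Y_a\rangle$. Reveal the counterfactual trajectory node by node, starting every coordinate at $0$ and moving coordinate $a$ to $Y_a$ when $a$ is used. Along this path $\Xi$ is a martingale, so $E_*\Xi(Y)=0$.

Take the standard basis vectors as directions for $\Xi$. By \eqref{eq:frame}, lemma \ref{lem:mart} applies with cost $\Gamma$ for each move and with $\theta=\Gamma$. Initially $V=\Gamma^m\sum_A|y_A|^2$. In the final value of $V$, keep the term $A=\emptyset$ and the terms for which $|A|=m$ and no element of $A$ is used. For the latter, $\partial_A\Xi=y_A$ and all $t_a=\Gamma$. We obtain
\[
E_*\Xi(Y)^2\le\Gamma^m\sum_A|y_A|^2P_*(\text{some }a\in A\text{ is used})\le\Gamma^m\sum_A\omega(A)|y_A|^2 .
\]
By \eqref{eq:score} and Cauchy--Schwarz,
\[
\Big(\sum_A\langle y_A,\partial_A\Phi(q)\rangle\Big)^2\le\widetilde v\,\Gamma^m\sum_A\omega(A)|y_A|^2 .
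\]
Letting $y_A$ run through finite truncations of $\partial_A\Phi(q)/\omega(A)$ gives, with $0/0=0$,
\begin{equation}\label{eq:bessel}
\sum_{|A|=m}\frac{\|\partial_A\Phi(q)\|^2}{\omega(A)}\le\Gamma^m\widetilde v .
\end{equation}

\emph{After shuffling.} Let $\varpi$ send cards to positions, uniformly and independently within decks. Up to a relabeling of arguments, $\partial_A\bar\Phi(q)$ is the mean of $\partial_{\varpi A}\Phi(q)$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\partial_A\bar\Phi(q)\|^2\le E_\varpi[\omega(\varpi A)]\ E_\varpi\Big[\frac{\|\partial_{\varpi A}\Phi(q)\|^2}{\omega(\varpi A)}\Big].
\]
For a card $a$ of $b$, we have $E_\varpi P_*(\varpi a\text{ is used})\le E_*U_b/(\nu_b/R)\le RB/K$. Given that some cards occupy specified eligible positions, any further card lands in an eligible position with probability at most $R\rho$. Hence $E_\varpi\omega(\varpi A)\le m(RB/K)(R\rho)^{m-1}$. Sum over $A$ and apply \eqref{eq:bessel}.
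\end{proof}

\section{Proofs for the analysis of the estimator}

\paragraph{Completing the data.} At the end of each block, fill every unmet quota with fictitious observations that have context $c_b$ and measurement drawn from $q(\cdot\mid c_b)$. These draws use independent randomness and do not affect the trial. Let $\mathcal G_{k-1}$ contain everything before the $k$th real or fictitious measurement, including its context. We pad with empty steps so that each block has a deterministic number of steps. Each measurement still has conditional law $q(\cdot\mid C_k)$. Whether it is retained, and which card receives it, are $\mathcal G_{k-1}$-measurable. The completed and actual estimators agree on $\Omega$, so from now on we work with the completed data and omit $\Ind_\Omega$.

\subsection{Proof of theorem \ref{thm:exp}}

Fix $j$. Write $\widehat q_a=q+\zeta_a^{\mathrm{main}}+\zeta_a^{\mathrm{cor}}+e_a$. Here $\zeta_a^{\mathrm{main}}$ and $\zeta_a^{\mathrm{cor}}$ are the two sums in \eqref{eq:card} with each $\delta_L$ replaced by $\delta_L-q(\cdot\mid C)$, where $C$ is the context of $L$.

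\paragraph{Control of the bias of a card.} As $\lambda(x_{b,\gamma})$ is the $\gamma$th standard basis vector, \eqref{eq:w} reads
\[
w_{s+1}(x)=\sum_\gamma w_{s,\gamma}(x)\{\lambda(x_{b,\gamma})-\lambda(X_{s,\gamma})\}.
\]
The Lipschitz bound on $\lambda$ gives $\sup_b|w_s|\lesssim(\Delta/H)^s$ for $s\le S+1$. Also $\sum_\gamma w_{s,\gamma}=0$. Each $w_{s,\gamma}$ is a linear combination of the monomials $\varphi_{\gamma'}$. By equivalence of norms in fixed dimension, its coefficient vector has norm $\lesssim(\Delta/H)^s$.

Telescoping \eqref{eq:w} shows that the $\mu_z$-density of $e_a$ is
\begin{multline*}
\frac1R\sum_io(l,X_{0,i})+\sum_{s\le S}\sum_\gamma w_{s,\gamma}(x)o(l,X_{s,\gamma})\\
-\sum_\gamma w_{S+1,\gamma}(x)\{p(l\mid z,x_{b,\gamma})-1\}-o(l,x).
\end{multline*}
The last term is the density of $-H^\beta\bu_0$. Every other term is a polynomial in $x$ times a centered function of $l$. Therefore, on every realization,
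\begin{equation}\label{eq:bias}
e_a=\sum_\iota y_{a,\iota}\bu_\iota,\qquad|y_a|\lesssim\eta,\qquad\sum_a|y_a|^2\lesssim NK\eta^2\lesssim n^{-2\kappa},
\end{equation}
where $|\cdot|$ is the $\ell^2$ norm and the series converges in $\mathbb V_a$. The last two bounds use \eqref{eq:quota} and \eqref{eq:eta}.

\paragraph{Control of the noise of a card.} Start all cards at $q$ and add the centered terms as the observations arrive. Each step adds $\zeta_k=w(x)\{\delta_{L_k}-q(\cdot\mid C_k)\}$ to one predictable card, where $w=\sum_\gamma y_\gamma\varphi_\gamma$ is a predictable polynomial.

Let $\Theta$ be a functional as in lemma \ref{lem:mart}, formed from $\bar\Phi$, from its linear part at $q$, or from their difference. Split the G-computation integral according to the node at which the card is used, and apply Fubini's theorem. This gives bounded predictable functions $f_\gamma$ such that $\Theta(\varphi_\gamma\,\mathfrak m)=\int f_\gamma\,d\mathfrak m$ for every finite signed measure $\mathfrak m$. With $f=\sum_\gamma y_\gamma f_\gamma$, we have $\Theta(\zeta_k)=f(L_k)-\int f\,dq(\cdot\mid C_k)$. This is conditionally centered. By \eqref{eq:var} and Parseval's identity, its conditional variance is at most
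\[
\Lambda\Var_{\mu_z}f=\Lambda\sum_i\Big(\sum_\gamma y_\gamma\Theta(\bu_{(\gamma,i)})\Big)^2\le\Lambda|y|^2\sum_\iota\Theta(\bu_\iota)^2 .
\]
So \eqref{eq:cost} holds with cost $\Lambda|y|^2$. The total cost of a card is at most a constant $\theta_0\lesssim1$, and the total cost of its correction steps is $\lesssim n^{-2\kappa}$.

\paragraph{Terms of order two and higher.} Let
\[
\mathcal L(\bx):=\sum_a\partial_a\bar\Phi(q)[\bx_a],\qquad\Xi(\bx):=\bar\Phi(\bx)-\bar\Phi(q)-\mathcal L(\bx-q).
\]
Put $\bx^\circ:=q+\zeta^{\mathrm{main}}+\zeta^{\mathrm{cor}}$, so that $\widehat q=\bx^\circ+e$. By multi-affinity, $\Xi(\widehat q)=\sum_A\partial_A\Xi(\bx^\circ)[(e_a)_{a\in A}]$. Cauchy--Schwarz and \eqref{eq:bias} give the pathwise bound
\[
\Xi(\widehat q)^2\le V(\bx^\circ,1)\prod_a(1+|y_a|^2)\lesssim V(\bx^\circ,1).
\]
Apply lemma \ref{lem:mart} with $\theta=\theta_0+1$, so that every final $t_a$ is at least $1$. At $q$, the derivatives of $\Xi$ of orders zero and one vanish, and the others equal those of $\bar\Phi$. By lemma \ref{lem:deriv},
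\begin{equation}\label{eq:high}
E\,\Xi(\widehat q)^2\lesssim V(q,\theta)\le\frac{B\widetilde v}{K}\sum_{m\ge2}m(\theta\Gamma R)^m\rho^{m-1}\lesssim\frac{B\widetilde v}{K}\,\rho ,
\end{equation}
provided that $\rho\le\rho_0:=\min\{1/R,\,1/(2\theta\Gamma R)\}$.

\paragraph{Terms of order one.} Lemma \ref{lem:deriv} gives $\sum_a\|\partial_a\bar\Phi(q)\|^2\lesssim B\widetilde v/K$. Apply lemma \ref{lem:mart} to $\mathcal L$, started at $0$ and using only the correction steps, and apply Cauchy--Schwarz to \eqref{eq:bias}. We get
\begin{equation}\label{eq:lin}
E\,\mathcal L(\zeta^{\mathrm{cor}})^2+E\,\mathcal L(e)^2\lesssim n^{-2\kappa}B\widetilde v/K .
\end{equation}

Define $\widetilde G_b$ and $\widetilde\xi_j$ like $G_b$ and $\xi_j$, with $\widetilde F$ in place of $F$. Let $\mathfrak m$ be a signed measure that does not depend on the context. Summing $\partial_{(b,i)}\Phi(q)[\mathfrak m]$ over the positions $i$ amounts to summing over the nodes that visit $b$, and gives $\int\widetilde G_b\,d\mathfrak m$. A card $a$ of $b$ is equally likely to take each of the $\nu_b/R$ positions, so $\partial_a\bar\Phi(q)[\mathfrak m]=(R/\nu_b)\int\widetilde G_b\,d\mathfrak m$. It follows that $\mathcal L(\zeta^{\mathrm{main}})=\widetilde\xi_j$. Orthogonality of martingale differences, \eqref{eq:var}, and \eqref{eq:first} applied to $F-\widetilde F$ give
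\begin{equation}\label{eq:xi}
E(\xi_j-\widetilde\xi_j)^2\le\Lambda\sum_b\frac{\Var_{\mu_z}(G_b-\widetilde G_b)}{\nu_b}\le\Lambda^2\frac BK\pi .
\end{equation}

\paragraph{Adding up the bounds.} We have
\[
\widehat\Psi^{(j)}-\Psi-\xi_j=\{\bar\Phi(q)-\Psi\}+(\widetilde\xi_j-\xi_j)+\mathcal L(\zeta^{\mathrm{cor}})+\mathcal L(e)+\Xi(\widehat q).
\]
The theorem follows from \eqref{eq:trunc}, \eqref{eq:high}, \eqref{eq:lin}, \eqref{eq:xi} and $B\le K$.\qed

\subsection{Proof of theorem \ref{thm:wip}}

We use the following form of the martingale functional central limit theorem \cite[Theorem 3.2]{Hell}. Consider a martingale difference array whose increments are bounded by a deterministic $o(1)$, and deterministic nondecreasing right-continuous indices $k_T(u)$. If the sum of conditional variances up to $k_T(u)$ tends in probability to $u$ for every $u$, then the partial sum process converges weakly to $W$.

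Let $j_u:=(\lfloor uJ\rfloor-S)_+$ and $W_T(u):=\sqrt n\,(\sigma J)^{-1}\sum_{j\le j_u}\xi_j$. Each retained observation contributes $D(C_k,L_k)/(\sigma\sqrt n)$, which is uniformly $o(1)$. Every block has exactly $\nu_b$ retained observations in cell $b$. By \eqref{eq:var}, their conditional variances add up to $(1+o(1))/J$ per block, with a deterministic bound on the $o(1)$, whatever the design. Hence $W_T$ converges weakly to $W$.

Let $\mathcal R_j:=\widehat\Psi^{(j)}-\Psi-\xi_j$. Theorem \ref{thm:exp} and the triangle inequality give
\begin{equation}\label{eq:rem}
E\Big(\frac{\sqrt n}{J}\sum_{j\le J-S}|\mathcal R_j|\Big)^2\lesssim BNvJ(\rho+n^{-2\kappa})+n\pi .
\end{equation}
This is $o(\sigma^2)$ by assumption \ref{a:nondeg}. When $j_u\ge1$, the process in the theorem therefore equals $(uJ/j_u)\{W_T(u)+o_P(1)\}$, uniformly in $u$. The factor $uJ/j_u$ lies in $[1,S+2]$ and tends to $1$ uniformly on $[\epsilon,1]$ for each $\epsilon>0$. Since $\sup_{u\le\epsilon}|W(u)|\to0$ as $\epsilon\to0$, the process is uniformly within $o_P(1)$ of $W_T$. Assumption \ref{a:quota} transfers the conclusion to the actual data.\qed

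\subsection{Proofs of the corollaries}

\begin{proof}[Proof of corollary \ref{cor:fixed}]
The ratio bound gives $B=O(1)$. Since $U_b\le\tau N$, we can take $\pi=0$, and $\rho=O(Jn^{\vartheta d-1})$. Proposition \ref{prop:eff} gives $\sigma\to\sigma_h>0$, and lemma \ref{lem:grad} gives $\|D\|_\infty=O(1)$. So assumption \ref{a:nondeg} holds.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:grow}]
The count $U_b$ is at most the number of $X_k$ in the cube of $b$. With $\bar U:=\tau N\Delta^d/c$, successive conditioning gives $E_*U_b\le\bar U$ and $E_*e^{U_b}\le e^{2\bar U}$. Thus we can take $B=\tau/c^2$, and $P_*(U_b>2\bar U+\log^2n)\le n^{-\log n}$. There are at most $n$ cells, so assumption \ref{a:overlap} holds with $\pi=n^{1-\log n}$ and
\[
\rho=\frac{2\bar U+\log^2n}{cNK\Delta^d}=O\big(J/T+Jn^{\vartheta d-1}\log^2n\big).
\]
As $n\ge T$, the quantity $J(\rho+n^{-2\kappa})$ is bounded by a negative power of $T$ for large $T$. The three displayed conditions now imply assumption \ref{a:nondeg}.
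\end{proof}

\section{Proof of the lower bounds (theorem \ref{thm:lower})}

\paragraph{Indistinguishable kernels.} We use a mixture over signs, as in \cite{IS}. Let $\psi\not\equiv0$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $m:=\lfloor c_1N^{1/(2\beta)}/M\rfloor$. In both cases $m^d/T^2\to\infty$. For signs $\varsigma=(\varsigma_i)$ indexed by $i\in\{0,\dots,m-1\}^d$, put
\[
\psi_\varsigma(x):=\sum_i\varsigma_i\psi(mx-i),\qquad f_\varsigma(x):=\tfrac12+N^{-1/2}\psi_\varsigma(Mx\bmod1).
\]
The $C^\beta$ norm of $f_\varsigma-\frac12$ is at most a constant times $N^{-1/2}(Mm)^\beta\le c_1^\beta$. For small $c_1$, assumption \ref{a:smooth} therefore holds with $\Lambda=2$ and $\mu$ uniform on $\{0,1\}$.

Draw the signs uniformly at random. Under $f\equiv\frac12$, the likelihood ratio of the resulting mixture has second moment
\[
E_{\varsigma,\varsigma'}\Big(1+\frac{4\|\psi\|_2^2}{Nm^d}\sum_i\varsigma_i\varsigma_i'\Big)^{NT}
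\le E_{\varsigma,\varsigma'}\exp\Big(\frac{4T\|\psi\|_2^2}{m^d}\sum_i\varsigma_i\varsigma_i'\Big)\le e^{8T^2/m^d}\to1 .
\]
So the total variation distance between the mixture and the law under $f\equiv\frac12$ tends to zero.

\paragraph{Separated targets.} Given $X_0$, the counterfactual measurements are independent with common mean $\frac12+N^{-1/2}\psi_\varsigma(X_0)$. By the Berry--Esseen theorem, uniformly in $\varsigma$,
\[
\Psi(f_\varsigma)=m^{-d}\sum_i\int_{[0,1]^d}\mathcal N\big(2\varsigma_i\psi(x)-2\big)dx+o(1).
\]
Under random signs this tends in probability to $\Psi_1:=\frac12\int\{\mathcal N(2\psi-2)+\mathcal N(-2\psi-2)\}$. Under $f\equiv\frac12$, the target tends to $\mathcal N(-2)$. Strict convexity of $\mathcal N$ on $(-\infty,0]$ gives $\Psi_1>\mathcal N(-2)$.

Let $c$ be a third of this gap. Comparing an estimator with the midpoint of the gap yields a test between the two laws, whose error probabilities sum to at least $1-o(1)$. Each of them is at most $\sup_qP_q(|\widetilde\Psi-\Psi|>c)+o(1)$. This proves the bound.

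\paragraph{Checking the assumptions.} Take $J\asymp\log T$, $R=(2r+1)^d$ and $\nu_b=R\lfloor NK\Delta^d/(2R)\rfloor$. Then \eqref{eq:quota} holds, and Chernoff's bound gives assumption \ref{a:quota}. Since $E_*U_b=N\Delta^d$, we have $B=O(1)$.

We next bound $\sigma$ from below. Given $X_0$, the derivative of $E_*F$ under a constant shift of $f$ is
\[
\sum_{k\le N}P_*\Big(\sum_{k'\ne k}L_{k'}=\lfloor N/2+\sqrt N\rfloor\ \Big|\ X_0\Big).
\]
The summands $L_{k'}$ are independent Bernoulli variables with means within $N^{-1/2}$ of $\frac12$. By the local limit theorem for such sums, each probability is at least a constant times $N^{-1/2}$. Lemma \ref{lem:grad} now gives $\sigma^2\asymp N$ and $\|D\|_\infty/(\sigma\sqrt n)=O(T^{-1/2})$.

If $M^d=N$, then $U_b\le(M\Delta+1)^d\lesssim N\Delta^d+1$. We can then take $\pi=0$ and $\rho\lesssim1/K+Jn^{\vartheta d-1}$, so assumptions \ref{a:overlap} and \ref{a:nondeg} hold.\qed

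\section{Proof of the type I error guarantee (theorem \ref{thm:stop})}

\paragraph{Case (a).} Let $\xi_j':=\sqrt{NK}\,\xi_j/\sigma$. Given the earlier blocks, its second moment is $1+o(1)$, uniformly. Rosenthal's inequality \cite[Theorem 2.12]{HH} bounds the fourth moment of a martingale by a constant times the sum of two terms: the mean square of its predictable variation, and the sum of the fourth moments of its increments. Hence
\[
E(\xi_j')^4\lesssim1+\|D\|_\infty^2/(\sigma^2NK)=o(J).
\]
Doob's inequality then gives $\max_{j\le J}|J^{-1}\sum_{i\le j}\{(\xi_i')^2-1\}|\to0$ in probability.

By theorem \ref{thm:exp} and assumption \ref{a:nondeg}, $NK\,E\mathcal R_j^2/\sigma^2=o(1/J)$ uniformly in $j$. By theorem \ref{thm:wip}, $\max_{t\ge u_0T}NK(\widehat\Psi_t-\Psi)^2/\sigma^2=O_P(1/J)$. Since $j(t)\ge u_0J-S-1$, these three facts show that $\widehat\sigma_t^2/\sigma^2\to1$ in probability, uniformly in $t\ge u_0T$. The bound on the rejection probability follows from theorem \ref{thm:wip} and the portmanteau theorem.

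\paragraph{Case (b).} By passing to subsequences, we may assume that $\sigma/(\epsilon_T\sqrt N)$ is either bounded away from zero or tends to zero.

In the first case, use $v\le1$ and $\|D\|_\infty\le BN$. The three ratios in assumption \ref{a:nondeg} are at most constant multiples of
\[
BJ(\rho+n^{-2\kappa})/\epsilon_T^2,\qquad T\pi/\epsilon_T^2,\qquad B/(\epsilon_T\sqrt T).
\]
All three tend to zero, so case (a) applies.

In the second case, Doob's inequality and \eqref{eq:rem} give
\[
\max_{u_0T\le t\le T}\frac tT\sqrt n\,|\widehat\Psi_t-\Psi|
=O_P\Big(\sigma+\sqrt{N\{BJ(\rho+n^{-2\kappa})+T\pi\}}\Big)=o_P(\epsilon_T\sqrt N).
\]
Since $a_\alpha$ is bounded away from zero, the probability of rejection under $H_0$ tends to zero.\qed

\end{document}
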